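# A Sharp Condition for Concave Buyout Price Paths in the Rent-to-Own Business

Claude

*Autonomous unpublished manuscript*

**Problem definition:** A rent-to-own (RTO) firm quotes its renter a new buyout price in every period. Armaghan, Çakanyıldırım, Frazelle and Rajamani argue that these prices should fall slowly at first and quickly later. Their analysis of this shape covers a continuous-time relaxation with uniform valuations, no returns and no price caps. We determine when the conclusion holds in their discrete-time model, which has both returns and caps. **Methodology/results:** Let valuations be independent across periods, with a common regular distribution $F$ of finite mean. We give an explicit threshold $\rho^*(F)$ for the per-period probability $\rho$ that the item is not returned. The profit-maximizing path is concave decreasing for every term, rental fee, replacement cost and location of $F$ if and only if $\rho\le\rho^*(F)$. The threshold equals one for uniform, exponential, logistic and Gumbel valuations, but is below one for normal valuations. Its infimum over log-concave densities is $1/2$. We also show that the closed form previously given for the relaxation is in general not optimal. **Managerial implications:** Accelerating markdowns are optimal at every return rate for several standard valuation models, though not for all. Under the independence approximation for multiple units, and with regular valuations, additional inventory never lowers an optimal buyout price.

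**Key words:** rent-to-own, buyout price path, virtual valuation, Lagrangian relaxation, dynamic programming

---

## 1. Introduction

A customer of a rent-to-own (RTO) firm pays a periodic fee for a durable good. The agreement ends when the customer returns the item, completes the term and keeps it, or accepts one of the firm's buyout offers. These offers form the *buyout price path*. An accepted offer brings immediate revenue, but it also ends a stream of fees and forces the firm to restock.

Armaghan, Çakanyıldırım, Frazelle and Rajamani (n.d.), henceforth ACFR, introduced the problem of optimizing this path. They report that firms cut prices fastest at the start of an agreement, and they recommend the opposite shape, a concave decreasing path. The analytical basis for this advice is their Proposition 3. It concerns a continuous-time relaxation in which valuations are uniform, items are never returned, price caps are dropped and utilization is fixed. For the discrete-time model, their evidence on the shape is numerical. Three questions remain: (i) is the optimal path concave once returns and caps are restored? (ii) for exactly which valuation distributions? and (iii) can the observed rise of prices with inventory be proved?

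**Related Literature:** ACFR is the closest work, and the model below is theirs. Besides the relaxation, they develop a dynamic program on a discretized state space and an independence approximation for multiple units. They also prove that the optimal price falls with the rate of new agreements when the term is three periods and valuations are exponential. Guajardo et al. (n.d.) study a different feature of RTO contracts, namely payment flexibility.

Our recursion is a variant of the one for selling an item before a deadline (Kincaid and Darling 1963, Gallego and van Ryzin 1994). In that literature it is classical that, with stationary demand, the price of an unsold item falls over time. Explicit solutions are known for exponential demand. Ekbatani (2026) analyzes Pareto valuations in a related perishable-goods model. We know of no necessary and sufficient condition for concavity of the price sequence in these models.

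Several of our tools are standard. Virtual valuations and regularity come from Myerson (1981), and their curvature plays a role in the dynamic mechanisms of Mierendorff (2016). We use multipliers as in Everett (1963), treat the ratio objective as in Dinkelbach (1967), and compare inventory levels by an increasing-differences argument in the style of Topkis (1978).

**Approach and Contributions:** We attach a multiplier to the expected rental duration. This reduces the problem to a scalar recursion, from which we derive an inequality linking three consecutive prices. The inequality remains valid where the path meets its cap. We then show that any failure of the resulting condition occurs at the optimum of some instance.

The outcome is Theorem 1, an exact criterion for concavity when valuations are stationary and regular. It allows returns, enforces the price constraints and lets the firm optimize utilization. It also covers fixed utilization targets: every achievable target when valuations exceed the rental fee, as ACFR assume in their relaxation, and otherwise every target at or above the profit-maximizing one.

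For regular valuations, we further prove two patterns that ACFR observe numerically. Profit is concave in utilization, and under their independence approximation prices rise with inventory. Finally, we show that their closed form for the relaxation is generally suboptimal, and we give the correct one over an explicit parameter range.

We state the model in §2 and solve it in §3. The shape of the solution is characterized in §4. We treat inventory in §5 and conclude in §6. All proofs are in the appendix.

## 2. Model of RTO Agreements

An agreement has term $T\ge3$ and rental fee $s>0$. Replacing a sold item costs $c>s$. An idle inventory slot starts an agreement with probability $\alpha\in(0,1]$ per period, collects $s$ and enters state $T-1$. The state counts the payments that remain.

In state $k$, the renter returns the item with probability $1-\rho$, where $\rho\in(0,1]$. Otherwise the renter draws an independent valuation from $F_k$ and buys if it is at least the price $p_k$. A renter who declines pays $s$ and moves to state $k-1$. In state 1, paying $s$ transfers ownership, so $p_1=s$. Prices must satisfy $s\le p_k\le ks$.

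Throughout, each valuation distribution $F$ has a finite mean and a density $f$ that is continuous and positive on an open interval $(a,b)$ and zero elsewhere. The interval may be unbounded. With $\bar F=1-F$, we call $F$ *regular* if its virtual valuation
$$\varphi(x)=x-\bar F(x)/f(x)$$
is strictly increasing on $(a,b)$. A subscript $k$ refers to $F_k$, and valuations are *stationary* if all $F_k$ coincide. In every instance we assume $b_k>s$. All prices from $b_k$ upward have the same effect, so we use the cap $\bar p_k=\min\{ks,b_k\}$.

An agreement reaches state $k$ with probability $\mu_k=\rho^{T-1-k}\prod_{j=k+1}^{T-1}F_j(p_j)$. Its expected duration and sales revenue are
$$d(\boldsymbol p)=\sum_{k=1}^{T-1}\mu_k,\qquad S(\boldsymbol p)=\rho\mu_1s+\rho\sum_{k=2}^{T-1}\mu_k\bar F_k(p_k)p_k .$$
It earns $s\,d(\boldsymbol p)$ in fees and ends in a sale with probability $1-(1-\rho)d(\boldsymbol p)$. Let $\sigma=s+(1-\rho)c$. By the renewal reward theorem (see also Appendix C.2 of ACFR), the profit rate and idleness of the slot are
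$$R(\boldsymbol p)=\frac{S(\boldsymbol p)+\sigma d(\boldsymbol p)-c}{d(\boldsymbol p)+1/\alpha},\qquad \gamma=\frac1{1+\alpha d(\boldsymbol p)}. \tag{1}$$

The *RTO buyout pricing problem* is to maximize $R$. Fixing the utilization $1-\gamma$ gives the *inner problem*
$$S^*(\delta)=\max\{S(\boldsymbol p): d(\boldsymbol p)=\delta\},\qquad \delta=\frac{1-\gamma}{\alpha\gamma}. \tag{2}$$
The achievable durations form an interval $[\delta^l,\delta^u]$, whose endpoints arise from the lowest and highest prices.

Monotonicity is weak unless stated otherwise. Since $k$ falls over time, a path is *decreasing* if $p_{k+1}\ge p_k$ for all $k$. It is *concave* if $p_{k+1}-p_k\le p_k-p_{k-1}$ for $2\le k\le T-2$. Prices in states with $\mu_k=0$ are irrelevant. Uniqueness therefore refers to reached states, and we fill in the other prices by the recursion below.

## 3. Multiplier Approach for the Buyout Pricing Problem

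Let $q_k(p,z)=\bar F_k(p)p+F_k(p)z$, the value of quoting $p$ when a refusal is worth $z$. For $\theta\in\mathbb R$, define $u_k=u_k(\theta)$ by
$$u_1=\theta+\rho s,\qquad u_k=\theta+\rho\max_{s\le p\le\bar p_k}q_k(p,u_{k-1})\quad(k\ge2). \tag{3}$$

**Lemma 1.** *The maximum of $S+\theta d$ is $u_{T-1}(\theta)$. A path attains it if and only if it attains the maximum in (3) in every state $k\ge2$ that it reaches. The optimal profit rate $g^*$ is the unique root of*
$$u_{T-1}(\sigma-g)=c+g/\alpha, \tag{4}$$
*and the maximizers of $R$ are those of $S+\theta^*d$, where $\theta^*=\sigma-g^*$.*

For regular $F_k$, let $\varphi_k^{-1}$ take the value $a_k$ below the range of $\varphi_k$ and $b_k$ above it. The slope of $q_k(\cdot,z)$ is $1$ below $a_k$ and $f_k(p)(z-\varphi_k(p))$ on $(a_k,b_k)$. Hence the unique maximizer in (3) is
$$p_k(\theta)=\min\big\{\bar p_k,\ \max\{s,\varphi_k^{-1}(u_{k-1})\}\big\}. \tag{5}$$
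We also set $p_k(-\infty)=\min\{\bar p_k,\max\{s,a_k\}\}$.

**Proposition 1 (Optimal Prices and Comparative Statics).** *Let every $F_k$ be regular.*

*(i) For each achievable $\delta$, problem (2) has a unique solution. It is any path $\boldsymbol p(\theta)$ of duration $\delta$, and it shifts down when $\alpha$ or $\gamma$ increases.*

*(ii) The function $S^*$ is strictly concave, and the optimal profit rate is concave in the utilization target.*

*(iii) The unique profit-maximizing path is $\boldsymbol p(\theta^*)$. It shifts down when $\alpha$ increases.*

Part (iii) extends Lemma 2 of ACFR to every term and all regular valuations. The recursion also removes the need for a state grid. Bisection on (4) over $[-c,Ts]$ gives a path within $\varepsilon$ of the optimal profit rate in $O(\log((Ts+c)/\varepsilon))$ passes. Each pass solves $T-2$ single-price problems.

## 4. Shape of the Optimal Price Path

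In this section valuations are stationary. We call an achievable utilization *eligible* if it is at least the profit-maximizing utilization. When $F(s)=0$, we call every achievable utilization eligible.

**Lemma 2.** *Let $F$ be regular. For every $\rho$, the optimal path for each eligible utilization is decreasing. If $F(s)>0$ and $T\ge4$, some achievable utilization has an optimal path that is not decreasing.*

Some restriction on the target is thus unavoidable. To describe curvature, define
$$H(x)=\begin{cases}x,&x\le a,\\ x-F(x)\bar F(x)/f(x),&a<x<b.\end{cases}$$
On $(a,b)$ we have $H(x)=q(x,\varphi(x))$, the value of an offer whose optimal price is $x$. For regular $F$, let $\rho^*(F)$ be the largest $r\in[0,1]$ such that
$$\varphi(x+h)-\varphi(x)\ \ge\ r\,\big[H(x)-H(x-h)\big]\qquad\text{whenever } a<x<x+h<b. \tag{6}$$
The values of $r\in[0,1]$ that satisfy (6) form a closed interval containing zero. Translating or rescaling valuations does not change $\rho^*(F)$.

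**Theorem 1 (Exact Condition for Concave Decreasing Prices).** *Let $F$ be regular and fix $\alpha,\rho\in(0,1]$. Consider all instances $(\nu,s,c,T)$ with stationary valuation distribution $F(\cdot-\nu)$.*

*(i) If $\rho\le\rho^*(F)$, then in every instance the profit-maximizing path is concave decreasing. So is the optimal path for every eligible utilization.*

*(ii) If $\rho>\rho^*(F)$, then in some instance the profit-maximizing path satisfies*
$$p_{T-1}-p_{T-2}>p_{T-2}-p_{T-3}>0,$$
*and all three states are reached. If $a>-\infty$, the instance can be chosen so that valuations always exceed $s$.*

The path in (ii) also solves (2) at its own utilization. The threshold is therefore exact for the inner problem as well.

To see where (6) comes from, suppose that three consecutive prices are interior. Then (3) gives
$$\varphi(p_{k+1})-\varphi(p_k)=\rho\,[H(p_k)-H(p_{k-1})].$$
A markdown of size $h$ thus determines the markdown one period earlier, and (6) says that the earlier one is no larger. Returns weaken this link between periods and so favor concavity.

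When the virtual valuation is convex, markdowns accelerate at least geometrically until the cap binds.

**Corollary 1.** *Let $F$ be regular with convex $\varphi$ and $a\le s$. For every $\rho$ and every eligible utilization, the optimal path is concave decreasing. Moreover,*
$$p_{k+1}-p_k\le\rho F(p_k)\,(p_k-p_{k-1})\qquad\text{whenever }2\le k\le T-2\text{ and }p_k<\bar p_k .$$

**Remark 1.** Regularity cannot be dropped. Suppose that $F$ is not regular and that either $a=-\infty$ or $f(a+)=0$. Then, for every $\alpha$ and $\rho$, some instance $(\nu,s,c,T)$ has no concave profit-maximizing path.

### 4.1. Thresholds for Common Valuation Distributions

**Proposition 2 (Values of the Threshold).** *The following distributions are regular and have the stated thresholds.*

| Valuation distribution | $\rho^*(F)$ |
|---|---|
| Uniform, exponential, logistic, Gumbel | $1$ |
| Any increasing log-concave density | $1$ |
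| Generalized Pareto, $\bar F(x)=(1+\xi x)^{-1/\xi}$ with $\xi<1$ | $\min\{1,1-\xi\}$ |
| Laplace | $2/3$ |
| Normal | less than $0.94$ |
| Any log-concave density | at least $1/2$ |

*The constant $1/2$ in the last row cannot be increased.*

The first row includes the exponential valuations of ACFR's case study. The normal and Laplace rows show that log-concavity alone does not guarantee concave prices when returns are rare.

### 4.2. The Continuous-Time Special Case

In ACFR's relaxation, valuations are uniform on $[s,s+1]$. The price $1+s-\eta(t)$ produces the buyout rate $\eta(t)\in[0,1]$, and the problem is
$$\max\int_0^T\bar G\,\eta\,(1+s-\eta)\,dt\quad\text{s.t.}\quad \bar G'=-\eta\bar G,\quad \bar G(0)=1,\quad\int_0^T\bar G\,dt=\delta. \tag{7}$$
Their Proposition 3 gives the solution as $\eta(t)=2/(c_\lambda-t)$, with $c_\lambda\ge T+2$ fitted to $\delta$. Its derivation omits the multiplier of the duration constraint and the boundary condition at the free endpoint $\bar G(T)$.

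**Proposition 3 (Corrected Closed Form).** *(i) If $c_\lambda>T+2$ and $c_\lambda\ne T+4/(1+s)$, the rate $2/(c_\lambda-t)$ is not optimal for (7), even among smooth rates.*

*(ii) Let $s\le1$, $\ell=(1+s)/2$ and $(1-e^{-\ell T})/\ell\le\delta<T$. For some $\theta\ge-\ell^2$, the optimal price is $1+s-\lambda(T-t)$, where*
$$\lambda(r)=\frac{\ell-\theta\,\omega(r)}{1+\ell\,\omega(r)},\qquad 
\omega(r)=\begin{cases}\tan(\sqrt\theta\,r/2)/\sqrt\theta,&\theta>0,\\ r/2,&\theta=0,\\ \tanh(\sqrt{-\theta}\,r/2)/\sqrt{-\theta},&\theta<0,\end{cases}$$
*and $\lambda$ stays at zero after its first zero. This path is concave decreasing.*

The earlier formula matches the case $\theta=0$. Its qualitative message survives throughout the range in (ii).

## 5. Buyout Pricing with Multiple Inventory Slots

Now let $I$ slots share an integer-valued demand $D$ per period, with $\mathrm P(D\ge1)>0$. Let $B_n$ be binomial with parameters $n$ and $\gamma$, independent of $D$. ACFR's independence approximation replaces $\alpha$ in (1) by
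$$\alpha_I(\gamma)=\mathbb E\left[\frac{\min\{D,1+B_{I-1}\}}{1+B_{I-1}}\right].$$
For a given $I$, holding costs are constant. The firm then maximizes $I\cdot R(\boldsymbol p)$ over pairs $(\boldsymbol p,\gamma)$ satisfying $\gamma=1/(1+\alpha_I(\gamma)d(\boldsymbol p))$.

**Proposition 4 (Prices Rise with Inventory).** *Let every $F_k$ be regular. Under the independence approximation, each inventory level has a unique optimal path, and this path shifts up as $I$ increases. If valuations are stationary and $\rho\le\rho^*(F)$, the path is concave decreasing at every inventory level.*

The proof shows that the marginal value of freeing a slot is governed by $\mathrm P(D>B_{I-1})$. This is the probability that the other idle slots cannot cover demand. At a given rental duration, more inventory lowers this probability and makes an early sale less attractive.

## 6. Conclusion

For stationary regular valuations, the single number $\rho^*(F)$ decides whether optimal buyout prices are concave in every instance. At or below the threshold, ACFR's recommendation holds with returns, price caps and optimized utilization. Above it, some instance calls for a first markdown larger than the second.

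Our shape results do not cover valuation distributions that change during the agreement. Our inventory result concerns the independence approximation, and whether it holds for the exact multi-slot Markov chain remains open.

## References

Armaghan M, Çakanyıldırım M, Frazelle AE, Rajamani D (n.d.) Buyout price optimization in the rent-to-own business. Working paper, The University of Texas at Dallas.

Bagnoli M, Bergstrom T (2005) Log-concave probability and its applications. *Economic Theory* 26(2):445–469.

Dinkelbach W (1967) On nonlinear fractional programming. *Management Science* 13(7):492–498.

Ekbatani F (2026) Dynamic run-out pricing for perishable goods. arXiv:2610.17416.

Everett H (1963) Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Operations Research* 11(3):399–417.

Gallego G, van Ryzin G (1994) Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Science* 40(8):999–1020.

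Guajardo JA, Rashidinejad E, Romero G, Zaman H (n.d.) Managing payment flexibility in rent-to-own contracts for off-grid energy products. *Manufacturing & Service Operations Management*, doi:10.1287/msom.2024.0989.

Kincaid WM, Darling DA (1963) An inventory pricing problem. *Journal of Mathematical Analysis and Applications* 7(2):183–208.

Mierendorff K (2016) Optimal dynamic mechanism design with deadlines. *Journal of Economic Theory* 161:190–222.

Myerson RB (1981) Optimal auction design. *Mathematics of Operations Research* 6(1):58–73.

Topkis DM (1978) Minimizing a submodular function on a lattice. *Operations Research* 26(2):305–321.

## Appendix. Proofs

**Proof of Lemma 1:** For a feasible path, let $e_k=\max_{s\le p\le\bar p_k}q_k(p,u_{k-1})-q_k(p_k,u_{k-1})\ge0$. Since $\mu_{k-1}=\rho F_k(p_k)\mu_k$,
$$\mu_ku_k-\mu_{k-1}u_{k-1}=\theta\mu_k+\rho\mu_k\bar F_k(p_k)p_k+\rho\mu_ke_k .$$
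Summing over $k\ge2$ and adding $\mu_1u_1=\theta\mu_1+\rho\mu_1s$ gives
$$u_{T-1}=S+\theta d+\rho\sum_{k\ge2}\mu_ke_k.$$
This proves the first two assertions. By (1),
$$S+(\sigma-g)d-c-g/\alpha=(d+1/\alpha)(R-g).$$
The maximum of the right side over paths has the sign of $g^*-g$. At $g=g^*$ it is attained exactly by the maximizers of $R$. For $g\le g^*$, any path attaining it has $R\ge g$, which also justifies the bisection in §3. □

**Proof of Proposition 1:** (i) By induction, each $u_k$ is continuous and increasing in $\theta$ and tends to $\pm\infty$ as $\theta\to\pm\infty$. By (5), $\boldsymbol p(\theta)$ is continuous and increasing in $\theta$, and it tends to $\boldsymbol p(-\infty)$ as $\theta\to-\infty$. It equals $\bar{\boldsymbol p}$ for large $\theta$, because $\varphi_k(p)<p$. Hence every $\delta\in(\delta^l,\delta^u]$ is the duration of $\boldsymbol p(\theta)$ for some finite $\theta$. By Lemma 1, that path is the unique solution of (2).

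If $\delta=\delta^l$, feasibility forces $F_k(p_k)=F_k(s)$ in every reached state. Since $\bar F_k(s)>0$, the highest such price, $p_k(-\infty)$, is uniquely optimal. Finally, a larger $\delta$ requires a larger $\theta$, and $\delta$ decreases in $\alpha$ and $\gamma$.

(ii) Let $\delta$ be interior, with multiplier $\theta$. By Lemma 1, every maximizer of $S+\theta d$ has duration $\delta$. So $S^*(\delta')+\theta\delta'<S^*(\delta)+\theta\delta$ for every achievable $\delta'\ne\delta$, and $S^*$ is strictly concave. Put
$$W(\delta)=S^*(\delta)+\sigma\delta-c .$$
The optimal profit rate at idleness $\gamma$ is $\alpha\gamma\,W((1-\gamma)/(\alpha\gamma))$. This is the concave function $(v,t)\mapsto tW(v/t)$ restricted to a line.

(iii) The first statement follows from Lemma 1. The sign of $g^*$ is that of $\max W$, so it does not depend on $\alpha$. If it is positive, (1) shows that $g^*$ increases in $\alpha$. Then $\theta^*$ and the prices decrease. The next claim settles the other case.

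**Claim 1.** *If $g^*\le0$, then $\boldsymbol p(\theta^*)=\bar{\boldsymbol p}$ and $u_{T-1}(\theta^*)\ge2s$.*

*Proof.* Here $\theta^*\ge\sigma$. We show by induction that $u_k\ge s+\min\{ks,c\}$. First, $u_1\ge\sigma+\rho s\ge2s$. The bound for $k-1$ implies $u_{k-1}\ge\min\{ks,c\}$. Since $q_k(\bar p_k,z)=q_k(ks,z)\ge\min\{ks,z\}$,
$$u_k\ge s+(1-\rho)c+\rho\min\{ks,c\}\ge s+\min\{ks,c\}.$$
By (4), $u_{T-1}\le c$, which forces $(T-1)s<c$. Thus $u_{k-1}\ge ks$ for all $k\ge2$, and (5) gives $p_k=\bar p_k$. ◇ □

**Proof of Lemma 2:** Write (3) as $u_k=U_k(u_{k-1})$. Both $U_k(z)$ and its maximizing price increase in $z$ and in $k$. In particular, $u_j\ge u_{j-1}$ implies $u_{j+1}\ge u_j$.

Let $\theta$ be finite and suppose that $p_{k+1}<p_k$. Then $k\ge2$ and $u_k<u_{k-1}$, so $u_1>u_2>\dots>u_k$. The inequality $u_2<u_1$ gives $q(s,u_1)<s$. Hence $F(s)>0$ and $u_1<s$.

Moreover, $\varphi^{-1}(u_k)\le p_{k+1}<\bar p_k$. For $z\le u_k$ and $j>k$ we therefore have
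$$U_j(z)=U_k(z)\le U_k(u_{k-1})=u_k.$$
It follows that $u_{T-1}\le u_k<s$.

So $\boldsymbol p(\theta)$ is decreasing whenever $F(s)=0$ or $u_{T-1}(\theta)\ge s$. By (4) and Claim 1, the latter holds at $\theta^*$, and hence for all $\theta\ge\theta^*$. These multipliers produce every utilization at or above the profit-maximizing one. The path $\boldsymbol p(-\infty)$ is decreasing by its formula.

For the last assertion, choose $\theta$ with $u_1=\varphi(s)$. Then $u_2=\theta+\rho H(s)<u_1$. A slightly larger $\theta$ gives $u_1>\varphi(s)>u_2$, so $p_2>s=p_3$. All states are reached because $F(s)>0$. □

**Proof of Theorem 1:** *Part (i).* The threshold is translation invariant, so we absorb $\nu$ into $F$. When $a$ is finite, write $\varphi(a)=\varphi(a+)$. The path $\boldsymbol p(-\infty)$ is concave by its formula. By Lemma 2, it remains to consider a decreasing path $\boldsymbol p(\theta)$ with $\theta$ finite.

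**Claim 2.** *Let $2\le k\le T-2$, $p_k<\bar p_k$ and $p_{k+1}>p_k$. Then $a\le p_k<b$, the value $\varphi(p_k)$ is finite, and*
$$u_k\le\varphi(p_k)+\rho\,[H(p_k)-H(p_{k-1})]. \tag{8}$$

*Proof.* Since the cap is slack, (5) gives $p_k\ge\varphi^{-1}(u_{k-1})$. Thus $a\le p_k<b$ and $u_{k-1}\le\varphi(p_k)$. Consequently,
$$u_k=\theta+\rho\,q(p_k,u_{k-1})\le\theta+\rho H(p_k).$$
It now suffices to show that $\theta+\rho H(p_{k-1})\le u_{k-1}$. For $k=2$ this follows from $H(s)\le s$. For $k\ge3$ we have $u_{k-1}=\theta+\rho\,q(p_{k-1},u_{k-2})$, and there are three cases.

- If $p_{k-1}\le a$, then $q(p_{k-1},u_{k-2})=p_{k-1}=H(p_{k-1})$.
- If $p_{k-1}>\max\{a,s\}$, then (5) gives $u_{k-2}\ge\varphi(p_{k-1})$, whether or not the cap binds. So $q(p_{k-1},u_{k-2})\ge H(p_{k-1})$.
- If $p_{k-1}=s>a$, then $p_2=s$ because the path is decreasing. So $u_1\le\varphi(s)<s$. For $z\le u_1$, the price $s$ is optimal in every state $j$, and $U_j(z)\le\theta+\rho s=u_1$. By induction all prices equal $s$, which contradicts $p_{k+1}>p_k$. ◇

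Fix $2\le k\le T-2$ and let $h=p_k-p_{k-1}\ge0$. If $p_k=\bar p_k$, concavity of the caps gives
$$p_{k+1}+p_{k-1}\le\bar p_{k+1}+\bar p_{k-1}\le2p_k.$$

Otherwise, suppose for a contradiction that $p_{k+1}>p_k+h$. Then $p_k+h<b$ and Claim 2 applies. Inequality (6) holds with $r=\rho$ and $x=p_k$. Indeed, it is trivial if $h=0$. If $p_k=a$, it follows by letting $x\downarrow a$, since finiteness of $\varphi(a)$ gives $H(a+)=a$. Combining (6) and (8) yields $u_k\le\varphi(p_k+h)$. By (5), $p_{k+1}\le p_k+h$, a contradiction.

*Part (ii).* We first give a construction that does not use regularity. Let $N(z)$ be the maximum of $q(y,z)$ over real $y\le b$, and let $Y(z)$ be the set of maximizers. We have $q(y,z)=z+\bar F(y)(y-z)$, and the mean is finite. Hence $Y(z)$ is a nonempty compact subset of $[a,b]$. For $\kappa\in\mathbb R$, let $\Psi(z)=\kappa+\rho N(z)$, and write $\Psi^n$ for its iterates.

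**Claim 3.** *Consider either of the following triples of sets:*

*(a) $Y(z),\ Y(\Psi(z)),\ Y(\Psi^2(z))$, where $\Psi(z)>z$;*

*(b) $\{y_0\},\ Y(z),\ Y(\Psi(z))$, where $y_0\le a$ and $z=\kappa+\rho y_0$.*

*In some instance $(\nu,s,c,T)$, these sets shifted by $\nu$ are the sets of maximizers in (3), at $\theta=\theta^*$, in states $T-3$, $T-2$ and $T-1$ respectively. The shift $\nu$ can be taken arbitrarily large with $s$ fixed.*

*Proof.* Set $\theta=\kappa+(1-\rho)\nu$ and $w_k=u_k-\nu$. For valuations $F(\cdot-\nu)$, recursion (3) becomes
$$w_1=\kappa+\rho(s-\nu),\qquad w_k=\kappa+\rho\max\{q(y,w_{k-1}):\ s-\nu\le y\le\min\{ks-\nu,b\}\},$$
where $y$ is the price less $\nu$. Let $[l,m]$ contain the three sets.

In case (b), take $s>m-y_0$ and $\nu=js-y_0$ for a large integer $j$. In state $j$, every feasible $y$ is at most $y_0\le a$. So $y_0$ is the unique maximizer and $w_j=z$. The other two sets are feasible in states $j+1$ and $j+2$. Take $T=j+3$, so that $w_{T-1}=\Psi^2(z)$.

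In case (a), choose $y^*<l$ such that $\kappa+\rho y<z$ and $\kappa+\rho q(y,z)<z$ for all $y\le y^*$. Take $s>m-y^*$. Induction on $j$ shows that
$$js-\nu\le y^*\quad\Longrightarrow\quad w_j<z. \tag{9}$$

Fix any $\nu_0\ge s-y^*$ and $\hat y\in Y(z)$. At $\nu=\nu_0$, the choice $\hat y$ is feasible in all sufficiently high states. For $w\le z$,
$$\kappa+\rho q(\hat y,w)=\Psi(z)-\rho F(\hat y)(z-w)\ge w+\big(\Psi(z)-z\big).$$
In those states, $w_j$ therefore grows by at least a fixed positive amount as long as it is below $z$. So $w_j\ge z$ for some $j$.

For this $j$, the value $w_j$ is continuous in $\nu$, and by (9) it is below $z$ for large $\nu$. Hence $w_j=z$ for some $\nu\ge\nu_0$. By (9) again, $js-\nu>y^*$, so $(j+1)s-\nu>m$. Also $s-\nu<l$. The three sets are thus feasible in states $j+1$, $j+2$ and $j+3$. Take $T=j+4$, so that $w_{T-1}=\Psi^3(z)$.

In both cases, set
$$c=\nu+\frac{\alpha w_{T-1}+\kappa-s}{\alpha+1-\rho}.$$
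The fraction does not depend on the chosen $\nu$, so $c>s$ and $\nu+b>s$ for large $\nu$. Substitution shows that $g=\sigma-\theta$ solves (4). Hence $\theta=\theta^*$. ◇

Now let $\rho>\rho^*(F)$, and let $(x,h)$ violate (6) at $r=\rho$. Put $\kappa=\varphi(x)-\rho H(x-h)$. By regularity, $Y(z)=\{\varphi^{-1}(z)\}$, and $N(\varphi(y))=H(y)$ on $(a,b)$.

If $x-h>a$, apply Claim 3(a) with $z=\varphi(x-h)$, for which $\Psi(z)=\varphi(x)>z$. If $x-h\le a$, apply Claim 3(b) with $y_0=x-h$, for which $z=\varphi(x)$. Either way, $p_{T-3}=\nu+x-h$ and $p_{T-2}=\nu+x$. Furthermore,
$$\Psi(\varphi(x))=\varphi(x)+\rho[H(x)-H(x-h)]>\varphi(x+h),$$
so $p_{T-1}>\nu+x+h$. All three states are reached because $F(x)>0$. If $a$ is finite, a large $\nu$ gives $\nu+a>s$. □

**Proof of Corollary 1:** The path is decreasing by Lemma 2, and concavity at capped states follows as above. The path $\boldsymbol p(-\infty)$ is constant. So assume the hypotheses of Claim 2, whose proof did not use (6).

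Let $h=p_k-p_{k-1}$ and $t=\rho F(p_k)$. We have $p_{k-1}\ge a$, and $\varphi(p_{k-1})$ is finite by convexity. Since $p_{k-1}$ maximizes $q(\cdot,\varphi(p_{k-1}))$,
$$H(p_{k-1})\ge q(p_k,\varphi(p_{k-1}))=H(p_k)-F(p_k)[\varphi(p_k)-\varphi(p_{k-1})].$$
If $p_k+th\ge b$, there is nothing to prove. Otherwise (8) and convexity give
$$u_k\le\varphi(p_k)+t[\varphi(p_k)-\varphi(p_k-h)]\le\varphi(p_k+th).$$
By (5), $p_{k+1}\le p_k+th$. □

**Proof of Remark 1:** The correspondence $Y$ has a closed graph. Adding the two optimality inequalities shows that $\max Y(z)\le\min Y(z')$ for $z<z'$. Its values tend to $a$ as $z\to-\infty$ and to $b$ as $z\to\infty$. Every $x\in Y(z)\cap(a,b)$ satisfies $\varphi(x)=z$.

If $Y$ were single-valued, it would be continuous and cover $(a,b)$, which would make $F$ regular. So for some $z_0$, the points $x_-=\min Y(z_0)$ and $x_+=\max Y(z_0)$ differ. The hypothesis gives $\varphi(a+)=-\infty$, so $x_->a$.

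Choose $z<z_0$ so close to $z_0$ that $\min Y(z)>\max\{a,\,2x_--x_+\}$. Then $N(z_0)>N(z)$. Choose $\kappa$ with $\Psi(z)=z_0-\varepsilon$. For small $\varepsilon>0$ we have $z<\Psi(z)<z_0<\Psi^2(z)$. In the instance from Claim 3(a), every optimal path reaches its first three states. Its first markdown is at least $x_+-x_-$, and its second is smaller. □

**Proof of Proposition 2:** Each listed density is locally Lipschitz on $(a,b)$. Almost everywhere on that interval,
$$\varphi'=2+\bar Ff'/f^2,\qquad H'=F\varphi'.$$
Below $a$ the slope of $H$ is one, and $H$ has no upward jump at $a$. This gives two tests.

- If $H'\le L$ and $\varphi'\ge rL$ for some $L\ge1$ and $r\in(0,1]$, then $F$ is regular and $\rho^*\ge r$.
- Letting $h\downarrow0$ in (6) gives $\rho^*\le\varphi'(x+)/H'(x-)$ wherever these derivatives exist and are positive.

*Generalized Pareto.* Here $a=0$ and $\varphi'=1-\xi$. The first test with $L=\max\{1,1-\xi\}$ gives the lower bound. Letting $x\downarrow0$ in (6) gives $\rho^*\le1-\xi$. The uniform and exponential distributions are the cases $\xi=-1$ and $\xi=0$.

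*Log-concave densities.* If $f$ is log-concave, so are $F$ and $\bar F$ (see Bagnoli and Bergstrom 2005). That is, $Ff'\le f^2$ and $-\bar Ff'\le f^2$. Hence $\varphi'\ge1$ and $H'\le2F+\bar F\le2$, so $\rho^*\ge1/2$. If $f$ is also increasing, then $\varphi'\ge2$ and $\rho^*=1$.

For sharpness, take $f(x)=\min\{1,e^{-(x-1)/\varepsilon}\}/(1+\varepsilon)$ on $(0,\infty)$. Then $\varphi'(1+)=1$ and $H'(1-)=2/(1+\varepsilon)$, so $\rho^*\le(1+\varepsilon)/2$.

*Logistic and Gumbel.* Both densities are log-concave. For the logistic distribution, $F\bar F/f$ is constant. For $F(x)=\exp(-e^{-x})$, it equals $(1-e^{-t})/t$ with $t=e^{-x}$, which increases in $x$. In both cases $H'\le1\le\varphi'$.

*Laplace.* For $f(x)=e^{-|x|}/2$, we have $H'=1+f$ on $x<0$ and $H'=1-f$ on $x>0$. Also $\varphi'\ge1$, with equality on $x>0$. The first test with $L=3/2$ and the second at $x=0$ give $\rho^*=2/3$.

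*Normal.* For the standard normal distribution, take $x=4$ and $h=3.5$. The Mills ratio $\bar F/f$ is $0.2366\ldots$ at $4$ and $0.1310\ldots$ at $7.5$. The function $F\bar F/f$ is $0.6059\ldots$ at $0.5$ and $0.2366\ldots$ at $4$. Thus $\varphi(7.5)-\varphi(4)<3.61$ and $H(4)-H(0.5)>3.86$, so $\rho^*<0.94$. □

**Proof of Proposition 3:** (i) The proposed rate has $\bar G=(1-t/c_\lambda)^2$ and satisfies $0<\eta<1$ and $2\eta'=\eta^2$. Let $\zeta(t)=t(3t-2T)$. Since $\zeta(0)=0$ and $\int_0^T\zeta\,dt=0$, the function $\bar G+\varepsilon\zeta$ is feasible for small $\varepsilon$ of either sign. The objective equals $\int_0^T[-(1+s)\bar G'-(\bar G')^2/\bar G]\,dt$. Its derivative at $\varepsilon=0$ is
$$\int_0^T\big[(2\eta-1-s)\zeta'+\eta^2\zeta\big]dt=(2\eta(T)-1-s)\,T^2 .$$
This is nonzero unless $c_\lambda=T+4/(1+s)$.

(ii) We have $2\omega'=1+\theta\omega^2>0$. Up to the first zero of $\lambda$,
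$$2\lambda'=-(\theta+\lambda^2)=-\frac{(\theta+\ell^2)(1+\theta\omega^2)}{(1+\ell\omega)^2}\le0,\qquad\lambda''=-\lambda\lambda'\ge0 .$$
So $\lambda$, stopped at zero, is convex and decreasing with values in $[0,\ell]$. This gives the shape of the price path.

Let $V=1+s-2\lambda$ up to that zero, and continue $V$ with slope $\theta$ afterward. A zero occurs only if $\theta>0$. Then $V(0)=0$ and
$$V'=\theta+\max_{0\le\eta\le1}\eta(1+s-\eta-V),$$
with unique maximizer $\lambda$. For any rate $\eta$, it follows that
$$\frac{d}{dt}\big[\bar G(t)V(T-t)\big]\le-\bar G\,[\theta+\eta(1+s-\eta)].$$
Integration bounds the objective of (7) by $V(T)-\theta\delta$. Equality holds exactly when $\eta(t)=\lambda(T-t)$ almost everywhere.

The duration of this rate is continuous in $\theta$. It equals $(1-e^{-\ell T})/\ell$ at $\theta=-\ell^2$ and tends to $T$ as $\theta\to\infty$. Some $\theta$ therefore meets the constraint. □

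**Proof of Proposition 4:** Let $A_I(\gamma)=\gamma\alpha_I(\gamma)=\mathbb E\min\{D,B_I\}/I$. Differentiating the binomial expectation gives
$$A_I'(\gamma)=\beta_I(\gamma):=\mathrm P(D>B_{I-1}).$$
This is positive for $\gamma<1$ and decreases in both $\gamma$ and $I$. Since $A_I(0)=0$, the function $A_I$ also decreases in $I$.

For a path of duration $\delta$, the constraint reads $1-\gamma=\delta A_I(\gamma)$. It has a unique root $\gamma_I(\delta)\in(0,1)$, which decreases in $\delta$ and increases in $I$. Put $C_I(\delta)=1/A_I(\gamma_I(\delta))$. By (1), an optimal path solves (2) at a duration that maximizes $W(\delta)/C_I(\delta)$. Such a path exists by compactness.

Implicit differentiation gives $\gamma_I'=-A_I/(1+\delta\beta_I)$, and hence
$$\frac{C_I'(\delta)}{C_I(\delta)}=\frac1{\delta+m_I(\delta)},\qquad m_I(\delta):=\frac1{\beta_I(\gamma_I(\delta))}. \tag{10}$$
The function $m_I$ decreases in $\delta$ and increases in $I$. So $C_I$ is increasing, and it is convex because $C_I''=-C_Im_I'/(\delta+m_I)^2\ge0$. Equation (10) also shows that $C_I/C_{I+1}$ increases in $\delta$.

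If $\max W\le0$, Claim 1 applies. Its proof uses only $\theta\ge\sigma$ and $u_{T-1}(\theta)\le c$, so it applies at $\theta=\sigma$ too. Thus $\delta^u$ is the unique maximizer of $W$. It also maximizes $C_I$, so $\bar{\boldsymbol p}$ is uniquely optimal for every $I$.

If $\max W>0$, let $g_I>0$ be the maximum of $W/C_I$. Every maximizer also maximizes the strictly concave function $W-g_IC_I$, so there is exactly one, say $\delta_I$. For $\delta<\delta_I$ with $W(\delta)>0$,
$$\frac{W(\delta)}{C_{I+1}(\delta)}=\frac{W(\delta)}{C_I(\delta)}\cdot\frac{C_I(\delta)}{C_{I+1}(\delta)}<\frac{W(\delta_I)}{C_I(\delta_I)}\cdot\frac{C_I(\delta_I)}{C_{I+1}(\delta_I)}=\frac{W(\delta_I)}{C_{I+1}(\delta_I)}.$$
Hence $\delta_{I+1}\ge\delta_I$, and the path shifts up by Proposition 1(i).

Finally, the case $I=1$ is the single-slot problem with $\alpha=\mathrm P(D\ge1)$. Every optimal duration thus corresponds to an eligible utilization of that problem, and Theorem 1(i) gives the last assertion. □
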